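\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GkS}{\mathrm{GkS}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Basis Pursuit Recovers All Group $k$-Sparse Vectors\\ From $O(k)$ Measurements When Groups Are Moderately Large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many linear measurements ordinary $\ell_1$-norm minimization needs in order to recover every group $k$-sparse vector in $\R^n$, when the measurement matrix may be designed freely. Write $L\approx\log(n/k)$. Without groups the answer is of order $kL$, and with Gaussian matrices groups do not help. We show that if every group has at least $L^{C\log\log L}$ elements, then $O(k)$ measurements suffice. This is optimal up to a constant factor and matches the Group LASSO, although the decoder does not use the groups. The groups may have different sizes, and the matrix satisfies the group robust null space property. For groups of size $L^{C\log(1/\varepsilon)}$ we use $O(kL^{\varepsilon})$ measurements. We also prove lower bounds that hold for every matrix. For groups of size about $L$, the Group LASSO needs $O(k)$ measurements, whereas $\ell_1$-norm minimization needs $kL^{1/8-o(1)}$, even for exact recovery without noise. Finally, over a wide range of group sizes, the best null space constant attainable with $O(k)$ measurements is $1-L^{-\Theta(1)}$.
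\end{abstract}

\section{Introduction}

Basis pursuit, that is, $\ell_1$-norm minimization, reconstructs all $k$-sparse vectors in $\R^n$ from about $k\log(n/k)$ measurements, and no choice of matrix removes the logarithm. If the nonzero components come in groups of size $d$, the Group LASSO needs only about $k+(k/d)\log(n/k)$ measurements. Ranjan and Vidyasagar \cite{RV19} suggested that the change of objective function might be unnecessary. They gave sufficient conditions for basis pursuit to achieve group sparse recovery, and observed that the literature does not settle whether the Group LASSO has a clear advantage in recovering a single vector.

We address this question at the level of the number of measurements. The answer depends on how the group size compares with $L\approx\log(n/k)$. Our contributions are as follows.
\begin{itemize}
\item If all groups have size at least $L^{C\log\log L}$, there is a matrix with $O(k)$ rows for which basis pursuit recovers \emph{all} group $k$-sparse vectors. Thus the whole gain in order can be obtained from the matrix, with no change to the decoder. The result holds for arbitrary partitions and comes with error bounds for noisy measurements.
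\item For small groups this is impossible. If the groups have size $d\le L$, then basis pursuit needs at least $d^{1/8-o(1)}$ times as many measurements as the Group LASSO, whatever matrix is used.
\item Unless the groups are very large, removing the logarithm forces the null space constant $\rho$ to approach one. Over a wide range of group sizes we prove upper and lower bounds on $1/(1-\rho)$ that are both powers of $L$.
\end{itemize}

\section{Conventional Sparsity}

Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences, $[n]=\{1,\dots,n\}$, and
\[
L:=\max\{16,\ \ln(en/k)\}.
\]
Given $A\in\R^{m\times n}$ and $y=Ax+\eta$ with $\nm{\eta}_2\le\epsilon$, basis pursuit returns
\begin{equation}\label{eq:bp}
\hat x\in\operatorname*{arg\,min}_z\ \nm{z}_1\quad\text{s.t.}\quad\nm{y-Az}_2\le\epsilon .
\end{equation}
We say that it \textbf{recovers} $x$ if $x$ is the unique minimizer when $\epsilon=0$.

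If basis pursuit recovers all $2s$-sparse vectors, then
\begin{equation}\label{eq:conv}
m\ge c\,s\ln\frac{n}{4s};
\end{equation}
see \cite{LN06,FPRU10} and \cite[Theorem 10.11]{FR13}. In the other direction we need the following standard consequence of the restricted isometry property (RIP).

\begin{lemma}\label{lem:rip}
For all integers $s,M\ge1$ there is a matrix $\Phi$ with $M$ columns of unit Euclidean norm and at most $Cs\ln(2+M/s)$ rows such that, for all $v\in\R^M$ and $T\subseteq[M]$,
\[
\nm{v_T}_1\le 3\sqrt{|T|/s}\,\nm{v}_1+2\sqrt{|T|}\,\nm{\Phi v}_2 .
\]
\end{lemma}

\begin{proof}
If $s>M$, take the identity. Otherwise take a normalized $\pm1$ matrix with the RIP of order $s$ and constant $1/2$ \cite[Theorem 9.2]{FR13}. Split $v$ into blocks $v^0,v^1,\dots$ of $s$ entries in decreasing order of magnitude. Then $\sum_{j\ge1}\nm{v^j}_2\le\nm{v}_1/\sqrt s$ and $\nm{v^0}_2\le\sqrt2\nm{\Phi v}_2+\sqrt3\nm{v}_1/\sqrt s$. Now use $\nm{v_T}_1\le\sqrt{|T|}\nm{v}_2$.
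\end{proof}

\section{Group Sparsity}

\subsection{The Group Robust Null Space Property}

Let $G_1,\dots,G_g$ be a partition of $[n]$, let $\dmin$ be the smallest group size, and assume that $\dmin\le k\le n$. As in \cite{RV19}, $\GkS$ denotes the collection of unions of groups having at most $k$ elements. A vector is \textbf{group $k$-sparse} if it is supported within such a set. Put $\sigma_{G,k}(x)=\min_{S\in\GkS}\nm{x_{S^c}}_1$.

\begin{definition}
The matrix $A$ has the \textbf{group robust null space property (GRNSP)} with constants $\rho\in(0,1)$ and $\tau>0$ if
\begin{equation}\label{eq:grnsp}
\nm{h_S}_1\le\rho\nm{h_{S^c}}_1+\tau\nm{Ah}_2\qquad\forall h\in\R^n,\ \forall S\in\GkS .
\end{equation}
It has the \textbf{group null space property (GNSP)} with constant $\rho$ if \eqref{eq:grnsp} holds for $h\in\ker A$.
\end{definition}

This is the $\ell_1$ form of the property introduced in \cite{RV19}. The residual $h=\hat x-x$ satisfies $\nm{Ah}_2\le2\epsilon$ and $\nm{h_{S^c}}_1\le\nm{h_S}_1+2\nm{x_{S^c}}_1$. Hence, as shown there, the GRNSP implies
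\begin{equation}\label{eq:err}
\nm{\hat x-x}_1\le\frac{2}{1-\rho}\big[(1+\rho)\sigma_{G,k}(x)+2\tau\epsilon\big].
\end{equation}

\subsection{Literature Review}

Suppose for this review that all groups have size $d$ and that $k=ld$. The Group LASSO \cite{YL06} replaces the objective in \eqref{eq:bp} by $\sum_j\nm{z_{G_j}}_2$. With a Gaussian matrix it recovers all group $k$-sparse vectors from $O(k+lL)$ measurements; see \cite{EM09} and the related work \cite{SPH09,BCDH10}. This order is optimal for stable recovery in the corresponding mixed norm \cite{DU18}. Its statistical advantages over the LASSO, under assumptions on the design, are studied in \cite{HZ10,LPGT11}.

With a Gaussian matrix, basis pursuit needs on the order of $kL$ measurements even for one fixed vector with $k$ nonzero components \cite{DT09}. Any gain must therefore come from the design of the matrix. Sampling schemes adapted to structured sparsity are analyzed in \cite{BBW19,LA19}. Those results concern a fixed support or sparsity in levels, and their bounds contain logarithmic factors.

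The closest earlier result on the number of measurements is due to Indyk and Razenshteyn \cite{IR13}. They construct matrices with $O(k(1+L/\ln d))$ rows that nearly preserve the $\ell_1$-norm of group sparse vectors. This gives an $\ell_1$ error bound with a constant factor, for a decoder that searches over all admissible supports. Their count is $O(k)$ only when $d\ge(n/k)^{c}$, and they prove it optimal for matrices of that kind.

In \cite{RV19} the GRNSP is derived from a group RIP of order $\bar k=[1+(t-1)d]k$ with $t>1$. When $\bar k\le n$, that hypothesis forces $m\ge\bar k-d$, which for fixed $t$ is of order $dk$. The smaller sample estimates stated in \cite{RV19} count the admissible supports but do not account for their dimension, and we do not use them.

\subsection{Our Contributions}

To our knowledge, it was not known that basis pursuit could recover all group $k$-sparse vectors from $o(kL)$ measurements. Nor was any lower bound beyond $c(k+lL)$ known for arbitrary matrices. We obtain results of both kinds. Sections \ref{sec:upper} and \ref{sec:lower} state them, Sections \ref{sec:disc} and \ref{sec:ex} discuss them, and Section \ref{sec:proofs} contains the proofs.

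\section{Main Results -- I: Recovery From $O(k)$ Measurements}\label{sec:upper}

\subsection{Sample Complexity Estimates}

In this section the partition is arbitrary.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Put $\Gamma=L^{C\ln\ln L}$ and suppose that $\dmin\ge\Gamma$. Then there is a matrix $A$ with at most $Ck$ rows, and with columns of Euclidean norm at most one, that has the GRNSP with $\rho=1-1/\Gamma$ and $\tau=C\sqrt k$. In particular, basis pursuit recovers every group $k$-sparse vector, and for all $x\in\R^n$,
\[
\nm{\hat x-x}_1\le4\Gamma\big[\sigma_{G,k}(x)+C\sqrt k\,\epsilon\big].
\]
\end{theorem}

Any decoder needs $m\ge|S|$ for every $S\in\GkS$, so the order $k$ cannot be improved. The next theorem allows either smaller groups or a better constant $\rho$.

\begin{theorem}\label{thm:var}
There is an absolute constant $C$ such that, in each of the following cases, some matrix $A\in\R^{m\times n}$ with columns of Euclidean norm at most one has the GRNSP with the stated parameters.
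\begin{enumerate}
\item[(a)] If $1/\ln L\le\varepsilon\le1/2$ and $\dmin\ge L^{C\ln(1/\varepsilon)}$, then
\[
m\le CkL^{\varepsilon},\qquad\rho=1-L^{-C\ln(1/\varepsilon)},\qquad\tau=C\sqrt{kL^\varepsilon}.
\]
\item[(b)] If $\dmin\ge\exp(C\ln^3L)$, then
\[
m\le Ck,\qquad\rho=1-L^{-C},\qquad\tau=C\sqrt k .
\]
\end{enumerate}
\end{theorem}

\subsection{Separators}

Both theorems rest on the following object.

\begin{definition}
Let $q\ge p\ge1$ and $\delta\ge1$ be integers, and let $\gamma\in(0,1]$. A \textbf{$(p,q,\delta,\gamma)$-separator} consists of a set $\Theta$ of $2^\delta$ labels and vectors
\[
\psi(i,\theta),\ w(s,\theta)\in\R^q\qquad(i\in[p],\ s\in\{\pm1\}^p,\ \theta\in\Theta)
\]
such that $\nm{\psi(i,\theta)}_1\le1$, $\nm{w(s,\theta)}_\infty\le1$, and
\[
s_i\ip{w(s,\theta)}{\psi(i,\theta')}\ \begin{cases}=0,&\theta'=\theta,\\ \ge\gamma,&\theta'\ne\theta.\end{cases}
\]
\end{definition}

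One should think of $\psi(1,\theta),\dots,\psi(p,\theta)$ as parts of $p$ columns of the group labelled $\theta$. A single functional then distinguishes each of these columns from all its competitors, on the side dictated by the sign of the signal.

There are two simple constructions. Giving each position $i$ its own copy of the label needs $q$ of order $p\delta$. Encoding the label as one real number and using a parabola at each position gives $q=3p$, but then $\gamma$ is of order $4^{-\delta}$. The next theorem gives $q=O(p)$ with a far larger margin.

\begin{theorem}\label{thm:sep}
For all integers $N\ge2$ and $r\ge u\ge1$ there is a $(p,q,\delta,\gamma)$-separator with
\[
p\le N^r,\qquad q\le3p\,(eN)^{2r/N},\qquad\delta=\sum_{j=0}^u\binom rj,\qquad\gamma=e^{-r/N}(\delta N^u)^{-20}.
\]
\end{theorem}

\begin{theorem}\label{thm:red}
There is an absolute constant $C_0$ with the following property. Suppose that a $(p,q,\delta,\gamma)$-separator exists with
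\begin{equation}\label{eq:hyp}
\delta\ge C_0\big(L+\ln(1/\gamma)\big),\qquad\dmin\ge C_0\,pL^2/\gamma^2 .
\end{equation}
Then some matrix with at most $C_0kq/p$ rows and columns of Euclidean norm at most one has the GRNSP with $\rho=1-\gamma/16$ and $\tau=C_0\sqrt{kq/p}$.
\end{theorem}

\section{Main Results -- II: Lower Bounds for Every Matrix}\label{sec:lower}

In this section all groups have size $d$, and $k=ld$ for an integer $l$ with $4\le l\le g$.

\begin{theorem}\label{thm:exact}
If basis pursuit with the matrix $A\in\R^{m\times n}$ recovers every group $k$-sparse vector, then
\[
m\ge c\,\frac{lL\,d^{1/8}}{(\ln4d)^{1/4}} .
\]
\end{theorem}

\begin{theorem}\label{thm:stable}
If $A\in\R^{m\times n}$ has the GNSP with constant $\rho<1$, then
\[
m\ge c\,(1-\rho)^2\,\frac{k\sqrt L+lL\sqrt d}{\ln4d}.
\]
\end{theorem}

\section{Discussion of Our Contributions}\label{sec:disc}

\subsection{Basis Pursuit and the Group LASSO}

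Theorem \ref{thm:exact} assumes no stability, normalization or randomness. When $d\le L$ the Group LASSO uses $O(lL)$ measurements, so its advantage is at least a factor $d^{1/8-o(1)}$. By Theorem \ref{thm:main}, its advantage is at most a constant factor once $d\ge L^{C\ln\ln L}$. The group size from which basis pursuit can work with $O(k)$ measurements therefore lies between
\[
L^{8/7-o(1)}\qquad\text{and}\qquad L^{O(\ln\ln L)} .
\]
By comparison, the bound in \cite{IR13} becomes $O(k)$ at $d=e^{cL}$.

If $m=O(k)$, Theorem \ref{thm:stable} gives $1/(1-\rho)\ge\Omega(L^{1/4}/\sqrt{\ln4d})$. So $\rho$ can stay bounded away from one only if $\ln d=\Omega(\sqrt L)$. Together with Theorem \ref{thm:var}(b), this shows that for
\[
\exp(C\ln^3L)\le d\le\exp(L^{1/4})
\]
the least value of $1/(1-\rho)$ among matrices with $Ck$ rows is $L^{\Theta(1)}$.

Theorem \ref{thm:main} also covers bursts whose endpoints are unknown. Cut $[n]$ into consecutive blocks with lengths in $[d,2d)$. A support of size at most $k$ that consists of at most $k/d$ intervals then lies in a union of blocks of size at most $5k$.

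\subsection{Sources of the Methods}

The use of squared distances to expose faces is classical for cyclic polytopes and neighborly embeddings \cite{KW08}. The separator combines it with a function space that grows only slightly when multiplied by the variables. Such spaces are the basis of asymptotic interference alignment \cite{CJ08}, and a similar saving in dimension occurs in the sum-of-squares formulas of Hrube\v{s} \cite{Hr24}. Hashing most of a support and treating the remainder separately is a standard device in sparse recovery \cite{GI10}. The lower bounds extend the packing arguments of \cite{LN06,FPRU10} by means of theorems of Pisier \cite{Pi89} and of Milman and Pajor \cite{MP00}.

\section{An Illustrative Example}\label{sec:ex}

Let $k$ be about $\sqrt n$, so that $L$ is of order $\ln n$. Table \ref{tab} lists the number of measurements for exact recovery of all group $k$-sparse vectors at three group sizes. The comparison is asymptotic. Our constants are large and have not been optimized.

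\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Group size & Group LASSO & Basis pursuit, Gaussian & Basis pursuit, best matrix\\
\hline
$\lceil L\rceil$ & $\Theta(k)$ & $\Theta(kL)$ & at least $kL^{1/8-o(1)}$\\
$L^{C\ln(1/\varepsilon)}$ & $\Theta(k)$ & $\Theta(kL)$ & $O(kL^\varepsilon)$\\
$L^{C\ln\ln L}$ & $\Theta(k)$ & $\Theta(kL)$ & $\Theta(k)$\\
\hline
\end{tabular}
\caption{Orders of the number of measurements. The last column is proved here.}\label{tab}
\end{table}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Construction of Separators}

The labels will be polynomials. Up to scaling, the inner product in the definition will be the average of $P_s(\theta-\theta')^2$ over a small cube on which a function $P_s$ has sign $s_i$. The dimension is small because all products $P_s\theta$ lie in a space not much larger than the span of the $P_s$.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
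\emph{Step 1: a function space.} Put $\zeta=1/(9N^2)$. On the $2N$ points $y=a+\sigma\zeta$, with $a\in[N]$ and $\sigma=\pm1$, define
\[
\chi_0(y)=\sigma\zeta,\qquad\chi_j(y)=\frac{\chi_0(y)}{y-j}\quad(j\in[N]).
\]
Then
\begin{equation}\label{eq:mult}
y\,\chi_j(y)=j\,\chi_j(y)+\chi_0(y)\qquad(j\in[N]).
\end{equation}
At $y=a\pm\zeta$ we have
\begin{equation}\label{eq:chi}
\chi_a(y)=1,\qquad\sum_{j\in[N]\setminus\{a\}}|\chi_j(y)|\le\frac{(N-1)\zeta}{1-\zeta}\le\frac1{9N},\qquad\sum_{j=0}^N|\chi_j(y)|\le1+\frac1N .
\end{equation}
For $\nu\in\{0,\dots,N\}^r$ put $\chi_\nu(y)=\prod_{v=1}^r\chi_{\nu_v}(y_v)$.

\emph{Step 2: the positions.} Let $I$ be a maximal subset of $[N]^r$ whose pairwise Hamming distances exceed $r/N$. Put $p=|I|$ and identify $I$ with $[p]$. The Hamming balls of radius $r/N$ about the points of $I$ cover $[N]^r$, and each has at most
\[
\sum_{j\le r/N}\binom rjN^j\le N^{2r/N}(1+1/N)^r
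\]
points. Therefore
\begin{equation}\label{eq:dim}
(N+1)^r\le p\,(eN)^{2r/N}.
\end{equation}
For $i\in I$ let $\Omega_i=i+\zeta\{\pm1\}^r$, and let $\E_i$ denote the average over $\Omega_i$. For $s\in\{\pm1\}^I$ put $P_s=\sum_{i'\in I}s_{i'}\chi_{i'}$. Group the terms with $i'\ne i$ according to the set of coordinates in which $i'$ differs from $i$. By \eqref{eq:chi} and $\binom rj\le(er/j)^j$, on $\Omega_i$ we have
\begin{equation}\label{eq:sign}
|P_s-s_i|\le\sum_{j>r/N}\binom rj(9N)^{-j}\le\sum_{j\ge1}(e/9)^j<\frac12 .
\end{equation}

\emph{Step 3: the labels.} Let $\Theta$ be the set of multilinear polynomials in $y_1,\dots,y_r$ of degree at most $u$ with coefficients in $\{0,1\}$. Then $|\Theta|=2^\delta$. Define
\[
D(s,\theta;i,\theta')=\E_i\big[P_s\,(\theta-\theta')^2\big].
\]
This vanishes if $\theta=\theta'$. Otherwise let $\prod_{v\in T}y_v$ be a monomial of largest degree in $\theta-\theta'$. The multilinear polynomial $\sigma\mapsto(\theta-\theta')(i+\zeta\sigma)$ has coefficient $\pm\zeta^{|T|}$ at $\prod_{v\in T}\sigma_v$. By Parseval's identity on $\{\pm1\}^r$ and \eqref{eq:sign},
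\begin{equation}\label{eq:margin}
s_iD(s,\theta;i,\theta')\ge\zeta^{2u}/2 .
\end{equation}

\emph{Step 4: the vectors.} Put $M=\delta(N+1)^u$, so that $|\theta|\le M$ on every $\Omega_i$. Applying \eqref{eq:mult} in each variable $v\in T$ expands $P_s\prod_{v\in T}y_v$ as a combination of the functions $\chi_\nu$. If $\nu$ has $j$ zero coordinates, its coefficient is a sum of at most $N^j$ terms, each of modulus at most $N^{|T|-j}$. Hence we can write
\[
P_s\theta=\sum_\nu\alpha_\nu\chi_\nu,\qquad P_s=\sum_\nu\beta_\nu\chi_\nu,\qquad|\alpha_\nu|\le M,\quad|\beta_\nu|\le1 .
\]
With $e_i$ the $i$th unit vector of $\R^p$, set
\begin{align*}
\psi_0(i,\theta')&=\Big(e_i,\ \big(\E_i[\chi_\nu\theta']\big)_\nu,\ \big(\E_i[\chi_\nu\theta'^2]\big)_\nu\Big),\\
w_0(s,\theta)&=\Big(\big(\E_{i'}[P_s\theta^2]\big)_{i'\in I},\ (-2\alpha_\nu)_\nu,\ (\beta_\nu)_\nu\Big).
\end{align*}
Expanding the square shows that $\ip{w_0(s,\theta)}{\psi_0(i,\theta')}=D(s,\theta;i,\theta')$. The dimension is $q=p+2(N+1)^r$, which satisfies the stated bound by \eqref{eq:dim}.

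By \eqref{eq:chi} and \eqref{eq:sign}, $\nm{\psi_0}_1\le3e^{r/N}M^2$ and $\nm{w_0}_\infty\le2M^2$. Divide by these two bounds to obtain $\psi$ and $w$. By \eqref{eq:margin} the margin is at least $\zeta^{2u}/(12e^{r/N}M^4)$. This is at least $\gamma$, because $\zeta\ge N^{-6}$, $M\le\delta N^{2u}$ and $12\le\delta^4$.
\end{proof}

\subsection{Group Robust Null Space Property}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Write $d=\dmin$. Cut each group $G_j$ into $\lceil|G_j|/p\rceil\le2|G_j|/p$ \emph{chunks} of size at most $p$. Give each index $a\in[n]$ a position $i(a)\in[p]$, with distinct positions inside each chunk. Put $K=\lceil2k/p\rceil$, so that $pK\le3k$. Every $S\in\GkS$ consists of at most $K$ chunks, and there are at most $Kn/k$ chunks in all.

Let $R$ be the least integer with $2^{9R}\ge10^7L/\gamma^2$, and put $\mu_t=2^{-9t}K$. If $C_0$ is large enough, \eqref{eq:hyp} gives
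\begin{equation}\label{eq:par}
2^\delta\ge4(n/k)^2\,2^{9R},\qquad\mu_R\ge2kL/d\ge32 .
\end{equation}

\emph{Step 1: hashing.} Assign to each chunk, independently and uniformly, a bucket in $[K]$, digits $\xi_1,\dots,\xi_R\in\{0,1\}^9$, and a label $\theta\in\Theta$. Indices inherit these data from their chunks. A \emph{cell of level $t$} is the set of indices with a given bucket and given $\xi_1,\dots,\xi_t$. There are $2^{9t}K$ such cells, some possibly empty. Say that a chunk \emph{clashes} if another chunk has the same bucket and the same label. We claim that the following hold together with positive probability.
\begin{enumerate}
\item[(i)] At most $\mu_R$ chunks clash.
\item[(ii)] For all $S\in\GkS$ and $t\in[R]$, at most $12\mu_t$ chunks of $S$ share their cell of level $t$ with another chunk of $S$.
\end{enumerate}
The expected number of clashing chunks is at most $(Kn/k)^2/(K2^\delta)\le\mu_R/4$. So (i) fails with probability at most $1/4$.

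For (ii), fix $S$ and $t$ and expose the chunks of $S$ in turn. The number that land in an occupied cell is stochastically dominated by a binomial variable with parameters $K$ and $2^{-9t}$. By Chernoff's bound it exceeds $6\mu_t$ with probability at most $e^{-4\mu_t}$. The count in (ii) is at most twice this number. Each $S$ has at most $k/d$ groups, and $g\le n/d$, so
\[
|\GkS|\le(n/k)^{k/d}(1+k/n)^g\le e^{kL/d}\le e^{\mu_R/2}.
\]
Thus (ii) fails with probability at most $2e^{\mu_R/2-4\mu_R}<1/4$. Fix an assignment satisfying (i) and (ii).

\emph{Step 2: the matrix.} For each index $a$ put $z(a)=\sum_{t=1}^R3^{-t}\xi_t(a)\in[0,\frac12]^9$. If $a$ and $a'$ have the same bucket but different cells of level $t$, then
\begin{equation}\label{eq:z}
\nm{z(a)-z(a')}_2\ge3^{-t}/2 .
\end{equation}
Define
\[
\phi(a)=\Big(e_{i(a)}\otimes\big(1,\,z(a),\,\nm{z(a)}_2^2\big),\ \psi\big(i(a),\theta(a)\big)\Big)\in\R^{q'},\qquad q'=11p+q\le12q .
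\]
Then $\nm{\phi(a)}_1\le9$. For a cell $Q$ and $h\in\R^n$ put $F_Q=\sum_{a\in Q}h_a\phi(a)$.

Let $\Lambda\ge1$ be an absolute constant, fixed in Step 4. For $t\in[R]$ let $\Phi_t$ be given by Lemma \ref{lem:rip}, with one column for each cell of level $t$ and with $s=s_t=\lceil\Lambda2^{-t}K\rceil$. Define
\[
A_th=\sum_{Q\text{ of level }t}(\Phi_te_Q)\otimes F_Q .
\]
Let $A_0$ be given by Lemma \ref{lem:rip} with $n$ columns and $s=s_0=\lceil k/L\rceil$. Form $A$ by stacking the matrices $\frac1{10}2^{-t}A_t$ for $0\le t\le R$.

Each column of $A$ has squared norm at most $(1+81/3)/100<1$. Since $K\ge2^{9R}$, the matrix $A_t$ has at most $Ct2^{-t}Kq$ rows for $t\ge1$. Since $k\ge L$, the matrix $A_0$ has at most $Ck$ rows. Hence $A$ has at most $Ckq/p$ rows.

\emph{Step 3: a basic inequality.} Fix $h\in\R^n$ and $S\in\GkS$. Call a chunk $b$ of $S$ \emph{resolved} if, for some $t\in[R]$, its cell of level $t$ contains no other chunk of $S$. Let $t(b)$ be the least such $t$, and call that cell $Q_b$ the \emph{home} of $b$. Cells are nested or disjoint, and $Q_b\cap S=b$, so the homes are pairwise disjoint. Let $U$ be the union of the unresolved chunks of $S$. It meets no home.

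For a resolved chunk $b$, choose $s^b\in\{\pm1\}^p$ with $s^b_{i(a)}h_a=|h_a|$ for all $a\in b$. For $a\in Q_b$ define
\[
\Delta(a)=\tfrac14\nm{z(a)-z(b)}_2^2+\tfrac14s^b_{i(a)}\big\langle w(s^b,\theta(b)),\,\psi(i(a),\theta(a))\big\rangle .
\]
Put $\Delta(a)=1$ if $a$ lies in no home. Both terms above are nonnegative, $\Delta\le1$ everywhere, and $\Delta=0$ on $S\setminus U$. Expanding the squared norm gives a vector $f_b\in\R^{q'}$ with $\nm{f_b}_\infty\le1$ and
\[
\ip{f_b}{\phi(a)}=s^b_{i(a)}(1-\Delta(a))\qquad(a\in Q_b).
\]
Define
\[
X=\sum_{b\text{ resolved}}\nm{F_{Q_b}}_1,\qquad W=\sum_{a\in[n]}\Delta(a)|h_a| .
\]
Then
\[
X\ge\sum_b\ip{f_b}{F_{Q_b}}\ge\nm{h_{S\setminus U}}_1-\sum_{a\notin S}(1-\Delta(a))|h_a| .
\]
Since $\sum_{a\notin S}\Delta(a)|h_a|=W-\nm{h_U}_1$, this rearranges to
\begin{equation}\label{eq:basic}
\nm{h_S}_1\le\nm{h_{S^c}}_1+X-W+2\nm{h_U}_1 .
\end{equation}

\emph{Step 4: bounding $X$.} Let $Y_t$ be the sum of $\nm{F_Q}_1$ over all cells of level $t$. We first show that
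\begin{equation}\label{eq:Y}
Y_t\le X+288\cdot9^tW .
\end{equation}
Consider a home $Q_b$ with $t(b)\le t$. Let $Q'\subseteq Q_b$ be the cell of level $t$ that contains $b$. By \eqref{eq:z}, $\Delta\ge9^{-t}/16$ on $Q_b\setminus Q'$. Write $F_{Q'}$ as $F_{Q_b}$ minus the contribution of $Q_b\setminus Q'$. Then the cells of level $t$ inside $Q_b$ contribute to $Y_t$ at most
\[
\nm{F_{Q_b}}_1+18\sum_{a\in Q_b\setminus Q'}|h_a|\le\nm{F_{Q_b}}_1+288\cdot9^t\sum_{a\in Q_b}\Delta(a)|h_a| .
\]
Every remaining cell of level $t$ is a disjoint union of homes with $t(b)>t$ and of indices with $\Delta=1$. The triangle inequality applied to these cells completes the proof of \eqref{eq:Y}.

At most $12\mu_{t-1}$ resolved chunks have $t(b)=t$. This follows from (ii) for $t\ge2$, and from $\mu_0=K$ for $t=1$. Apply Lemma \ref{lem:rip} to each of the $q'$ coordinates of $(F_Q)_Q$, sum over the coordinates, and use the Cauchy--Schwarz inequality. This gives
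\[
\sum_{t(b)=t}\nm{F_{Q_b}}_1\le3\sqrt{12\mu_{t-1}/s_t}\;Y_t+2\sqrt{12\mu_{t-1}q'}\;\nm{A_th}_2 .
\]
We have $\mu_{t-1}/s_t\le2^{9-8t}/\Lambda$. Fix $\Lambda$ so that the coefficient of $Y_t$ is at most $16^{-t}/2000$ for all $t$. Sum over $t$, using \eqref{eq:Y} and $\nm{A_th}_2\le10\cdot2^t\nm{Ah}_2$. We get $X\le X/2+W/4+C\sqrt{Kq}\,\nm{Ah}_2$, and so
\begin{equation}\label{eq:X}
X\le W/2+C\sqrt{kq/p}\,\nm{Ah}_2 .
\end{equation}

\emph{Step 5: the exceptional indices.} Let $E$ be the union of $U$ and all clashing chunks. If $a\notin S\cup E$ lies in a home $Q_b$, then $\theta(a)\ne\theta(b)$, and so $\Delta(a)\ge\gamma/4$. Hence $W\ge\frac\gamma4(\nm{h_{S^c}}_1-\nm{h_E}_1)$. With \eqref{eq:basic} and \eqref{eq:X}, this yields
\[
\nm{h_S}_1\le(1-\gamma/8)\nm{h_{S^c}}_1+3\nm{h_E}_1+C\sqrt{kq/p}\,\nm{Ah}_2 .
\]
By (i), (ii) and the choice of $R$, we have $|E|\le13p\mu_R\le39\cdot10^{-7}\gamma^2s_0$. Lemma \ref{lem:rip} for $A_0$ therefore gives
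\[
3\nm{h_E}_1\le\frac{\gamma}{32}\nm{h}_1+C\sqrt k\,\nm{Ah}_2 .
\]
Thus
\[
(1-\gamma/32)\nm{h_S}_1\le(1-3\gamma/32)\nm{h_{S^c}}_1+C\sqrt{kq/p}\,\nm{Ah}_2 ,
\]
which implies the GRNSP with $\rho=1-\gamma/16$.
\end{proof}

\subsection{Sample Complexity Estimates}

\begin{proof}[Proof of Theorem \ref{thm:var}]
We combine Theorems \ref{thm:sep} and \ref{thm:red}. Let $C_1$ be a large absolute constant.

(a) Take $N=\lceil36/\varepsilon^2\rceil$ and $u=r=\lceil\log_2(C_1L)\rceil$. Then $\delta=2^r\ge C_1L$ and $1/\gamma\le N^{42r}$. Since $N\le37\ln^2L\le37r^2$, we have $\ln(1/\gamma)=O(r\ln r)$. So the first condition in \eqref{eq:hyp} holds if $C_1$ is large enough.

Next, $2\ln(eN)/N\le4/\sqrt N\le\varepsilon\ln2$, whence $q/p\le3\cdot2^{\varepsilon r}\le CL^\varepsilon$. Finally, $N\le\varepsilon^{-8}$ and $r\le C\ln L$. Therefore both $C_0pL^2/\gamma^2$ and $16/\gamma$ are at most $L^{C\ln(1/\varepsilon)}$.

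(b) Take $j=\lceil C_1\ln L\rceil$, $u=\lceil j/\ln j\rceil$, $r=j^2$ and $N=r^2$. Then
\[
\delta\ge(r/u)^u\ge j^u\ge e^j,\qquad\delta N^u\le(r+1)^ur^{2u}\le j^{7u}\le e^{14j}.
\]
So $\ln(1/\gamma)\le281j$, and the first condition in \eqref{eq:hyp} holds if $C_1$ is large enough. Moreover $16/\gamma\le L^C$, $q/p\le3(er^2)^{2/r}\le C$, and $p\le N^r\le\exp(C\ln^3L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\varepsilon=1/\ln L$ in Theorem \ref{thm:var}(a), and use \eqref{eq:err}.
\end{proof}

\subsection{Lower Bounds}

We use two results from convex geometry. Write $N(P,P')$ for the least number of translates of $P'$ that cover $P$.

\medskip
\noindent\textbf{Pisier's theorem} (\cite{Pi89}; see also \cite[Section 1.13]{BGVV14}). \emph{For every origin-symmetric convex body $\mathcal K\subset\R^m$ and every $\alpha\in[1,2)$ there is a centered ellipsoid $\mathcal E$ such that, with $\kappa=C/(2-\alpha)$,}
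\begin{equation}\label{eq:pisier}
\max\{N(\mathcal K,t\mathcal E),\,N(\mathcal E,t\mathcal K)\}\le\exp(\kappa m/t^\alpha)\qquad(t>0).
\end{equation}
It is usually stated for $t\ge1$. The remaining values follow, with a larger $C$, from the bound $N(P,tP)\le(3/t)^m$ for symmetric convex $P$ and $t\le1$.

\medskip
\noindent\textbf{The Milman--Pajor inequality} \cite{MP00}. \emph{If the convex bodies $P,P'$ both have their barycenter at the origin, then}
\begin{equation}\label{eq:mp}
\vol(P)\vol(P')\le\vol(P+P')\vol(P\cap(-P')).
\end{equation}

Assume that basis pursuit recovers all group $k$-sparse vectors, as it does under the hypothesis of either theorem. By deleting dependent rows we may assume that $A$ has rank $m$. Clearly $m\ge k$. Put
\[
\lambda=\lfloor l/4\rfloor,\qquad B=\lfloor g/\lambda\rfloor,\qquad H=\lambda\ln B .
\]
Then $clL\le H\le ClL$. If $B$ is bounded by an absolute constant, then so is $L$, and both theorems follow from $m\ge k$. We therefore assume that $B$ is large. Every $l$-sparse vector is group $k$-sparse, so \eqref{eq:conv} gives
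\begin{equation}\label{eq:triv}
m\ge cH,\qquad m^2\ge ckH .
\end{equation}

We shall use dual certificates. Exact recovery implies $\nm{h_S}_1\le\rho\nm{h_{S^c}}_1$ on $\ker A$ with $\rho=1$, and the GNSP gives this with $\rho<1$. Let $S\in\GkS$ and $s\in\{\pm1\}^S$. The functional $h_{S^c}\mapsto-\ip{s}{h_S}$, for $h\in\ker A$, is then well defined and has norm at most $\rho$. By the Hahn--Banach theorem there is a vector $f$ orthogonal to $\ker A$, hence in the row space of $A$, with
\begin{equation}\label{eq:cert}
f_S=s,\qquad\nm{f_{S^c}}_\infty\le\rho .
\end{equation}

Arrange $\lambda B$ of the groups in $\lambda$ bins of $B$ groups each, and number the indices inside each group by $[d]$. For $i\in[d]$, let $\mathcal T_i$ be the set of vectors obtained by choosing one group from each bin and placing $\pm1/\lambda$ at the $i$th index of each chosen group. These vectors have unit $\ell_1$-norm. Finite sets carry the uniform probability measure.

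For $\gamma\in(0,1)$, call $f\in\R^n$ \textbf{$\gamma$-quiet} if it lies in the row space of $A$, if $\nm{f}_\infty\le1$, and if for each $i$ the set $\{v\in\mathcal T_i:\ip fv>1-\gamma\}$ has measure at most $e^{-H/4}$. Say that $A$ has \textbf{gap $\gamma$} if, for every set $S$ made up of at most two groups from each bin and every $s\in\{\pm1\}^S$, some $\gamma$-quiet $f$ has $f_S=s$.

\begin{lemma}\label{lem:gap}
(a) If $A$ has the GNSP with constant $\rho$, then it has gap $(1-\rho)/2$.

(b) Under exact recovery alone, $A$ has gap $\gamma=\min\{1/2,\,(H/(48m))^2\}$.
\end{lemma}

\begin{proof}
Fix $S$ and $s$. For any $v'\in\mathcal T_i$, the set of $v\in\mathcal T_i$ with more than half of their nonzero entries in $S\cup\supp v'$ has measure at most
\begin{equation}\label{eq:overlap}
2^\lambda(3/B)^{\lambda/2}\le e^{-3H/8}.
\end{equation}

(a) Take $f$ from \eqref{eq:cert}. If $\ip fv>(1+\rho)/2$, then more than half of the nonzero entries of $v$ lie in $S$. Now use \eqref{eq:overlap}.

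(b) Let $\mathcal N$ be the polytope of all $f$ in the row space with $f_S=s$ and $\nm f_\infty\le1$. By \eqref{eq:cert}, applied to $S$ with one more group adjoined, $\mathcal N$ has more than one point. Let $V$ be the linear space parallel to its affine hull, so that $\dim V\le m$. Let $\Pi$ be the orthogonal projection onto $V$. Let $f_0$ be the Santal\'o point of $\mathcal N$, that is, the relative interior point for which the polar body
\[
P=\{x\in V:\ip{x}{f-f_0}\le1\ \ \forall f\in\mathcal N\}
\]
has its barycenter at the origin. We show that $f_0$ is $\gamma$-quiet.

Put $t=\gamma^{-1/2}$ and $P_0=P\cap(-tP)$. By \eqref{eq:mp} with $P'=tP$,
\[
\vol(P_0)\ge(1+\sqrt\gamma)^{-m}\vol(P).
\]
The seminorm $\osc(x)=\max_{f,f'\in\mathcal N}\ip{x}{f-f'}$ depends only on $\Pi x$, and it is at most $1+t\le2t$ on $P_0$.

Fix $i$, and call $v\in\mathcal T_i$ \emph{bad} if $\ip{f_0}v>1-\gamma$. For bad $v$ we have $\ip{v}{f-f_0}\le\gamma$ on $\mathcal N$, and so $\Pi v\in\gamma P$. Choose a maximal family $\mathcal B$ of bad vectors such that $\nm{(v-v')_{S^c}}_1\ge1/2$ for distinct $v,v'\in\mathcal B$.

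For such a pair, $S$ and the groups met by $v$ or $v'$ make up at most $4\lambda\le l$ groups. By \eqref{eq:cert} there are $f^+,f^-\in\mathcal N$ that equal $\pm\operatorname{sign}(v-v')$ on $\supp(v-v')\setminus S$. Hence
\[
\osc(v-v')\ge\ip{f^+-f^-}{v-v'}=2\nm{(v-v')_{S^c}}_1\ge1 .
\]
The sets $5t\,\Pi v+P_0$, for $v\in\mathcal B$, are therefore pairwise disjoint. They lie in $(1+5\sqrt\gamma)P$. Comparing volumes gives $|\mathcal B|\le e^{6m\sqrt\gamma}\le e^{H/8}$.

By maximality, each bad $v$ satisfies $\nm{(v-v')_{S^c}}_1<1/2$ for some $v'\in\mathcal B$. Then more than half of its nonzero entries lie in $S\cup\supp v'$. By \eqref{eq:overlap}, the bad vectors have measure at most $e^{H/8-3H/8}=e^{-H/4}$.
\end{proof}

\begin{lemma}\label{lem:low}
If $A$ has gap $\gamma$, then
\[
m\ln4d\ge c\max\big\{\gamma^2k\sqrt L,\ \gamma^{3/2}H\sqrt d\big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the image of the unit $\ell_1$-ball under $A$. If $f$ is in the row space and $\nm f_\infty\le1$, then $|\ip fx|\le\nm{Ax}_{\mathcal K}$ for all $x$. Apply \eqref{eq:pisier} with $\alpha=2-1/\ln4d$, so that $\kappa=C\ln4d$. Define $t$ by $t^\alpha=8\kappa m/H$.

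\emph{Step 1: clustering.} Cover $\mathcal K$ by at most $e^{H/8}$ translates of $t\mathcal E$. Partition each $\mathcal T_i$ into classes according to the first translate that contains $Av$. Let $\bar v$ be the mean of the class of $v$, so that $\nm{A(v-\bar v)}_{\mathcal E}\le2t$.

Call a class \emph{large} if its measure is at least $4e^{-H/4}$. The other classes have total measure at most $4e^{-H/8}\le1/8$. Let $f$ be $\gamma$-quiet. Since $\mathcal T_i=-\mathcal T_i$, at most half of a large class satisfies $|\ip fv|>1-\gamma$. Hence $|\ip f{\bar v}|\le1-\gamma/2$ for every large class.

\emph{Step 2: random signals.} Let $\mathcal Z$ be the set of vectors that equal $\pm1$ on one whole group from each bin and vanish elsewhere. Write a uniformly random element of $\mathcal Z$ as $\lambda\sum_{i=1}^dv_i$, where each $v_i$ is uniform on $\mathcal T_i$. Take further independent random signs $\omega_i$, and put
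\[
z=\lambda\sum_i\omega_iv_i,\qquad\bar z=\sum_i\omega_i\bar v_i .
\]
Then $z$ is again uniform on $\mathcal Z$. Since $\nm\cdot_{\mathcal E}$ is a Euclidean norm, $\E\nm{A(z/\lambda-\bar z)}_{\mathcal E}^2\le4t^2d$. By Markov's inequality, this norm exceeds $4t\sqrt d$ with probability at most $1/4$. Likewise, fewer than $d/2$ of the $v_i$ lie in large classes with probability at most $1/4$.

Consequently, for at least half of all $z\in\mathcal Z$ we can fix a vector $\bar z$ such that
\begin{equation}\label{eq:good}
A(z/\lambda-\bar z)\in4t\sqrt d\,\mathcal E,\qquad|\ip f{\bar z}|\le d(1-\gamma/4)\ \text{ for all $\gamma$-quiet }f .
\end{equation}

\emph{Step 3: a second covering.} By \eqref{eq:pisier}, the logarithm of the number of translates of $(\gamma d/8)\mathcal K$ needed to cover $4t\sqrt d\,\mathcal E$ is at most
\[
\kappa m\Big(\frac{32t}{\gamma\sqrt d}\Big)^\alpha\le\frac{C\kappa^2m^2}{\gamma^2dH}.
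\]
Here we used $d^{\alpha/2}\ge d/\sqrt e$. So there is a set $\mathcal Z'\subseteq\mathcal Z$ of measure at least $e^{-J}$, where
\[
J=\frac{Cm^2\ln^24d}{\gamma^2dH},
\]
on which \eqref{eq:good} holds and all the vectors $A(z/\lambda-\bar z)$ lie in one such translate. The factor $1/2$ from Step 2 has been absorbed in $J$ by means of \eqref{eq:triv}.

Let $z,z'\in\mathcal Z'$. Since $A$ has gap $\gamma$, some $\gamma$-quiet $f$ satisfies $\ip f{z-z'}=\nm{z-z'}_1$. Therefore
\[
\nm{z-z'}_1/\lambda\le\gamma d/4+2d(1-\gamma/4)=2d(1-\gamma/8).
\]
On the other hand, $\nm{z-z'}_1=2\lambda d-2|\{a:z_a=z'_a\ne0\}|$. Thus
\begin{equation}\label{eq:agree}
|\{a:z_a=z'_a\ne0\}|\ge\gamma\lambda d/8\qquad\forall z,z'\in\mathcal Z' .
\end{equation}

\emph{Step 4: counting signs.} For some fixed support, the elements of $\mathcal Z'$ with that support form a set $\mathcal F\subseteq\{\pm1\}^{\lambda d}$ of measure at least $e^{-J}$. By \eqref{eq:agree}, the Hamming distance between $\mathcal F$ and $-\mathcal F$ is at least $\gamma\lambda d/8$. On one of these two sets, the distance to $\mathcal F$ therefore differs from its mean by at least $\gamma\lambda d/16$. The bounded differences inequality shows that $\mathcal F$ has measure at most $\exp(-\gamma^2\lambda d/128)$. Hence $J\ge c\gamma^2k$, which gives the first bound because $dH\ge ckL$.

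\emph{Step 5: counting supports.} Fix $z\in\mathcal Z'$. By \eqref{eq:agree}, every $z'\in\mathcal Z'$ shares at least $\gamma\lambda/8$ groups with $z$. By Chernoff's bound,
\[
e^{-J}\le\Big(\frac{8e}{\gamma B}\Big)^{\gamma\lambda/8}.
\]
If $B\ge(8e/\gamma)^2$, this gives $J\ge\gamma H/16$, which is the second bound. Otherwise $\gamma\ln B\le C$, and then $\gamma^3dH^2\le CkH\le Cm^2$ by \eqref{eq:triv}. So the second bound holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:gap}(b) and \eqref{eq:triv}, $A$ has a gap $\gamma\ge c(H/m)^2$. Lemma \ref{lem:low} gives $m\ln4d\ge c(H/m)^3H\sqrt d$. Thus $(m/H)^4\ge c\sqrt d/\ln4d$, and $H\ge clL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Combine Lemma \ref{lem:gap}(a) with Lemma \ref{lem:low}.
\end{proof}

\section{Conclusions}

With a suitably designed matrix, ordinary $\ell_1$-norm minimization recovers all group $k$-sparse vectors from $O(k)$ measurements, provided that the group sizes are slightly more than polynomial in $\log(n/k)$. For groups of logarithmic size no matrix achieves this, and the Group LASSO is better by a power of the group size. The proposal of \cite{RV19} is thus valid, as far as the order of the number of measurements is concerned, in the first regime but not in the second.

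Three questions remain open. The first is whether groups of size $L^C$ already allow $O(k)$ measurements. By Theorem \ref{thm:red}, it would suffice to find separators with $q=O(p)$ in which both $p$ and $1/\gamma$ are polynomial in $\delta$. The second is the correct exponent in Theorem \ref{thm:exact}. The third is whether a saving by a power of $d$ is possible when $\rho$ is held fixed.

\end{document}
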